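# Counting simple propositions in constructive type theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Palmgren's internal modified realisability interprets an infinitary logic defined within constructive type theory (CTT). Classically, the atom-free part of this logic has two propositions up to interderivability. We prove in CTT that this part has a small family of representatives if and only if there are at most three truth values. The same condition is necessary and sufficient for it to have a complete interpretation with a small type of values. The proof also determines, in IZF, when the initial complete Heyting algebra exists and, in ZFC, which frames freely generate a complete Heyting algebra.

## 1. Simple propositions up to derivability

In a type theory with a universe one obtains an infinitary logic by letting the small types index conjunctions and disjunctions. Palmgren [12] introduced such a calculus, $IPC_\infty$, for his *simple propositions*, and proved it sound for modified realisability with truth. How many simple propositions are there, up to interderivability? If atoms are left out, the classical answer is two. Constructively the index types themselves carry information, since one cannot decide whether they are inhabited.

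In this note we show that the atom-free propositions can be represented by a small type exactly when there are at most three truth values. In that case countably many propositions suffice. The condition is strictly weaker than excluded middle (Example 5.2).

The closest earlier result is de Jongh's theorem [9] that there is a proper class of inequivalent infinitary formulae in two variables. Classically, the free complete Heyting algebra on one generator does exist [7, I.4.11]. A recent proof of de Jongh's theorem is in [2], and related non-existence results are in [1]. Our theorem contains the two classical facts and gives the exact constructive conditions for one variable and for none. De Jong and Escardó [8] showed that small non-trivial complete lattices require resizing principles. The obstruction found here is different, as it remains in an impredicative theory (Section 6).

By CTT we mean intensional Martin-Löf type theory with universes and inductive types, as in [12]. In particular the universe $\mathsf{Set}$ of small types is closed under identity types and $W$-types. Function extensionality is not assumed. Logic is read by propositions-as-types, and a *proposition* is a small type. To avoid confusion, simple propositions will be called *formulae*.

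Let $\mathsf{SP}_d$ be the type of formulae generated from $\bot$ and $d$ propositional variables by $\land,\lor,\to$ and the quantifiers $(\forall x:S)$, $(\exists x:S)$ over small types $S$. Thus $\mathsf{SP}_0$ is the atom-free part of Palmgren's $\mathsf{SP}$. His atoms are treated in Corollary 4.3.

A *complete Heyting prealgebra* is a preorder, possibly large, with implication and with meets and joins of small families. Equivalence in it is written $\equiv$. The logical rules of $IPC_\infty$ say precisely that derivability $\vdash$ makes $\mathsf{SP}_d$ such a preorder. They are therefore sound in every complete Heyting prealgebra. One example is $\mathsf{Set}$, where the value of $A$ is written $\mathsf{Tp}(A)$, variables being read as the empty type.

For a proposition $P$ put
$$!P=(\exists x:P)\top .$$
The same notation makes sense in every complete Heyting prealgebra. Note that $\top\vdash\ !P$ if and only if $P$.

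We say that there are *at most $m$ truth values* if there is a list of $m$ propositions such that every proposition is equivalent to one of them. For $m=1$ this is absurd, and for $m=2$ it is excluded middle. For $m=3$ the list may be taken to be $\bot,e,\top$, for some $e$.

**Theorem 1.1** (CTT). *For $d=0,1,2$ the following are equivalent.*

- (a) *There is a family $(A_i)_{i:I}$ in $\mathsf{SP}_d$, with $I$ small, such that every member of $\mathsf{SP}_d$ is interderivable with some $A_i$.*
- (b) *There are a small type $I$, a small relation $\preceq$ on $I$ and a map $c:\mathsf{SP}_d\to I$ such that $A\vdash B$ if and only if $c(A)\preceq c(B)$.*
- (c) *There are at most $3-d$ truth values.*

*When these hold, $I$ may be taken countable.*

We refer to the data in (b) as a *complete small interpretation*.

## 2. Three truth values

The *ladder* is the poset with points $w_0,w_1,\dots$, where $w_n\le w_m$ if and only if $m=n$ or $m\le n-2$. Make a variable $\xi$ true at $w_0$ only. By the theorem of Rieger and Nishimura [11, 13] (see [3, §3.6]), taking truth sets is an effective isomorphism from the Lindenbaum algebra of finitary formulae in $\xi$ onto the lattice consisting of the finite upsets of the ladder and the whole ladder.

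List the finite upsets without repetition as $U_0,U_1,\dots$, in order of their largest index. Let $r_0,r_1,\dots$ be corresponding formulae. Put
$$L=\mathbb N\cup\{\infty,*\},\qquad r_\infty=(\exists n:\mathbb N)\,r_n,\qquad r_*=\top .$$
Order $L$ by letting $m\sqsubseteq n$ if $U_m\subseteq U_n$, and $n\sqsubseteq\infty\sqsubseteq *$. This order is decidable, and $l\sqsubseteq l'$ implies $r_l\vdash r_{l'}$. An upset containing $w_m$ contains $w_0,\dots,w_{m-2}$, so
$$\text{for each } n \text{ there is } M \text{ such that } n\sqsubseteq m \text{ for all } m\ge M. \tag{1}$$

**Proposition 2.1.** *Suppose that every proposition is equivalent to $\bot$, $e$ or $\top$. Let $g$ be an element of a complete Heyting prealgebra in which $!e\equiv g$ or $!e\equiv\bot$. Then the elements equivalent to some $r_l(g)$, $l\in L$, are closed under implication and under small meets and joins.*

*Proof.* Write $a={!e}$, and write $r_l$ for $r_l(g)$. Call an element *listed* if it is equivalent to some $r_l$, and *finitary* if $l\ne\infty$ can be chosen.

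Each $!P$ is equivalent to $\bot$, $a$ or $\top$, and so is finitary. We have $a\le r_\infty$ and $r_n\le r_\infty$. Hence the listed elements are closed under $\land$, $\lor$ and implication with a finitary antecedent. The assumption on truth values also gives
$$P\lor(P\to e)\quad\text{for every proposition }P. \tag{2}$$

Consider a small family of listed elements, and let $X(l)$ say that $l$ occurs as the index of one of its members. Let $h$ be the meet or the join of the family.

We first show that $a\land h$ is finitary. This is clear if $a\equiv\bot$. If $a\equiv g$, then each $a\land r_l$ is equivalent to $a$ or to $\bot$, according to a decidable condition $Y(l)$, because $\{w_0\}$ is a minimal non-empty upset. Thus $a\land h$ is equivalent to
$$a\land\neg\,!\big(\exists l\,(X(l)\land\neg Y(l))\big)\qquad\text{or}\qquad a\land\ !\big(\exists l\,(X(l)\land Y(l))\big)$$
for the meet and the join, respectively. Both are finitary. It follows that $a\to h\equiv a\to(a\land h)$ is finitary too.

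*Meets.* Here $h\equiv\bigwedge_l h_l$, where each $h_l=({!X(l)}\to r_l)$ is listed. Apply (2) to $P=(\exists n:\mathbb N)X(n)$.

Suppose $X(n)$ holds, and take $M$ as in (1). Then $h\le r_n$, and $r_n\le h_l$ for all $l$ outside $\{0,\dots,M-1\}$. So $h\equiv r_n\land h_0\land\dots\land h_{M-1}$ is listed.

Suppose instead that $P\to e$. We claim that $h\equiv(a\to h)\land h_\infty$, which is listed. One inequality is clear. For the other, we must show that the right-hand side is below $r_l$ whenever $X(l)$. This is immediate for $l=\infty,*$. For $l\in\mathbb N$ we get $e$, so $a\equiv\top$ and $(a\to h)\equiv h\le r_l$.

*Joins.* Here $h\equiv\bigvee_l h_l$, where each $h_l={!X(l)}\land r_l$ is listed. Since $h\equiv(a\lor h)\land(a\to h)$, it suffices to show that $a\lor h$ is listed. Let $Q(n)$ say that $X(m)$ for some natural number $m\ge n$. Apply (2) to $P=\exists n\,(Q(n)\to e)$.

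If $Q(n)\to e$, then $h_m\le a$ for $m\ge n$. So
$$a\lor h\equiv a\lor h_0\lor\dots\lor h_{n-1}\lor h_\infty\lor h_* .$$

If $P\to e$, then (2) applied to $Q(n)$ gives $Q(n)\lor e$ for every $n$. Given $n$, take $M$ as in (1). From $Q(M)$ we get $r_n\le h$, and from $e$ we get $r_n\le a$. Hence $r_\infty\le a\lor h$, and so $a\lor h\equiv r_\infty\lor h_*$.

*Implications.* It remains to treat $r_\infty\to r_l$. This is the meet of the listed elements $r_n\to r_l$. ∎

## 3. Kripke models with local nuclei

For the converse we use Kripke models in which each point has its own notion of falsity. This combines semantics by nuclei [5] with Friedman's device [6] of reading absurdity as the statement to be proved.

A *nucleus* is an operation $j$ on propositions satisfying $P\to jP$ and $(P\to jQ)\to(jP\to jQ)$. Examples are $jP=\neg\neg P$, $\;jP=P\lor q$, $\;jP=(p\to P)$ and $jP=(p\to P\lor q)$.

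A *model* is a small preorder $K$ with a nucleus $j_k$ for each $k:K$, such that
$$k\le k'\quad\text{implies}\quad j_{k'}\bot\to j_k\bot . \tag{3}$$
We say that $k$ *sees* $k'$ if $k\le k'$. An *upset* is an upward closed predicate on $K$. Equivalent predicates are identified. Define
$$(JU)(k)=(\forall k'\ge k)\;j_{k'}\big(U(k')\big).$$
The two laws of a nucleus hold for $J$ on upsets, since they hold for each $j_k$. So the upsets $V$ with $JV=V$ form a complete Heyting prealgebra. Meets and implications are those of upsets, and joins are obtained by applying $J$ to unions. For such $V$ we have $(JU\to V)=(U\to V)$. Directly from the definition,
$$JU\subseteq JU'\quad\text{iff}\quad U(k)\to j_k\big(U'(k)\big)\ \text{ for all }k. \tag{4}$$

Write $\|A\|$ for the value of a formula $A$, and say that $A$ *defines* $U$ if $\|A\|=JU$. Binary conjunctions then define intersections, arbitrary disjunctions define unions, and $!P$ defines the constant predicate $P$.

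**Lemma 3.1.** *Let $A$ and $B$ define $U$ and $U'$. Let $W$ be an upset with $W\cap U\subseteq U'$, such that every point lies in $W$ or sees a point of $U\setminus U'$. Then $A\to B$ defines $W$.*

*Proof.* The value $\|A\to B\|=(U\to JU')$ includes $W$, and hence $JW$. Conversely, let $k$ belong to this value. If $k$ sees $k'\in U\setminus U'$, then $j_{k'}\bot$, so $j_k\bot$ by (3). Otherwise $k\in W$. In both cases $j_k(W(k))$ holds, and (4) applies. ∎

The first application determines the order on the list of Section 2.

**Lemma 3.2.** *Let $l\not\sqsubseteq l'$. Then $r_l(\xi)\vdash r_{l'}(\xi)$ is not derivable. If $r_l(!p)\vdash r_{l'}(!p)$, then $p\lor\neg p$.*

*Proof.* Let $K$ be the ladder with a new least point added. Let $U_\infty$ be the ladder and $U_*=K$. Suppose that $K$ is given nuclei satisfying (3), and that $G$ defines $\{w_0\}$.

By induction and Lemma 3.1, every finitary formula in $G$ defines its ordinary truth set in $K$. The case distinction required by that lemma is available, since these truth sets are finite or equal to $K$. Hence $r_l(G)$ defines $U_l$ for every $l\in L$. There is a point $k\in U_l\setminus U_{l'}$, so by (4), $r_l(G)\vdash r_{l'}(G)$ implies $j_k\bot$.

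For the first claim, use identity nuclei and give $\xi$ the value $\{w_0\}$. For the second, use $P\mapsto(p\to P)$ at $w_0$ and $P\mapsto P\lor p\lor\neg p$ elsewhere. Then (3) holds, $!p$ defines $\{w_0\}$ by (4), and each $j_k\bot$ implies $p\lor\neg p$. ∎

We now construct the main model. Let $T$ be a small $W$-type, and write $y\prec x$ when $y$ is an immediate subtree of $x$. The points of $K(T)$ are
$$b,\qquad w_n,\qquad t_n,\qquad (n,x)\qquad\qquad(n:\mathbb N,\ x:T).$$
The order is generated by that of the ladder together with
$$t_n\le b,\qquad t_n\le w_n,\qquad (n,x)\le t_m\ \ (m\ge n),\qquad (n,x)\le(n+1,y)\ \ (y\prec x).$$
Thus $(n,x)$ sees $b$ and every $w_m$, and it sees $t_m$ exactly when $m\ge n$. The points $w_0$ and $b$ are maximal. Let $C$ be the upset of points that are not pairs. For $k\in C$, let $N(k)$ be the upset of points that do not see $k$. It is decidable.

Fix a proposition $\theta$ and nuclei $j_0,j_1$ such that
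$$j_0\bot\to\theta,\qquad j_1\bot\to\theta. \tag{5}$$
Put $j_0$ at $w_0$, $j_1$ at $b$, and $P\mapsto P\lor\theta$ at all other points. Then (3) holds.

Given formulae $\alpha_0,\alpha_1$, define
$$
\begin{aligned}
\mu&=\neg\alpha_1, & \nu_{n+3}&=(\mu\land\nu_{n+2})\to(\nu_n\lor\nu_{n+1}),\\
\nu_0&=\neg\alpha_0, & \tau_n&=(\nu_{n+1}\land\nu_{n+2})\to(\nu_n\lor\mu),\\
\nu_1&=\neg(\mu\land\nu_0), & \kappa&=(\exists n:\mathbb N)\,\nu_n,\\
\nu_2&=(\mu\land\nu_1)\to\alpha_0,\quad & \sigma^n_x&=\tau_n\to\Big(\kappa\lor\bigvee_{y\prec x}\sigma^{n+1}_y\Big).
\end{aligned}
$$
The last definition is by recursion on $x$. It adapts the usual infinitary formulae that bound the rank of a well-founded tree.

**Lemma 3.3.** *Suppose that $\alpha_0$ defines $\{w_0\}$ and $\alpha_1$ defines $\{b\}$ in $K(T)$. If $v\prec u$ and $\|\sigma^0_u\|\subseteq\|\sigma^0_v\|$, then $\theta$ holds.*

*Proof.* We use the following case of Lemma 3.1. If $A$ and $B$ define decidable upsets whose difference is a single point $k\in C$, then $A\to B$ defines $N(k)$.

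First, $\mu$ defines $N(b)$, which is the ladder. Next, $\nu_n$ defines $N(w_n)$, by induction on $n$. Indeed
$$w_m\in N(w_n)\quad\text{iff}\quad m<n\ \text{ or }\ m=n+1,$$
so the differences arising in $\nu_0,\nu_1,\nu_2,\nu_{n+3}$ are $\{w_0\},\{w_1\},\{w_2\},\{w_{n+3}\}$.

A point that sees $b$ and $w_n$, but neither $w_{n+1}$ nor $w_{n+2}$, must be some $t_m$. The displayed equivalence forces $m=n$. Hence $\tau_n$ defines $N(t_n)$. Finally, $\kappa$ defines $\bigcup_nN(w_n)=C$. Therefore
$$\|\sigma^n_x\|\;=\;N(t_n)\to J\Big(C\cup\bigcup_{y\prec x}\|\sigma^{n+1}_y\|\Big).$$
We prove two claims.

(i) *$(n,x)\in\|\sigma^n_x\|$.* Use induction on $x$, for all $n$. The point $(n,x)$ itself is not in $N(t_n)$. Any other point it sees lies in $C$ or is seen by $(n+1,y)$ for some $y\prec x$. In the latter case it lies in $\|\sigma^{n+1}_y\|$, by the inductive hypothesis.

(ii) *If $y\prec x$ and $(n,x)\in\|\sigma^n_y\|$, then $\theta$.* Use induction on $y$, for all $n$ and $x$. The point $(n+1,y)$ is seen by $(n,x)$ and lies in $N(t_n)$, but not in $C$. Its nucleus is $P\mapsto P\lor\theta$. So either $\theta$ holds, or $(n+1,y)\in\|\sigma^{n+1}_z\|$ for some $z\prec y$. In the latter case the inductive hypothesis for $z$ gives $\theta$.

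By (i) and the assumption, $(0,u)\in\|\sigma^0_v\|$. Now apply (ii). ∎

The next lemma produces both $\alpha_0$ and $\alpha_1$ from a single formula.

**Lemma 3.4.** *In addition to (5), suppose that $j_0\theta$ and $j_1\theta$ hold. Let $\gamma$ be a formula such that $b\in\|\gamma\|$, and such that $w_0\in\|\gamma\|$ implies $j_0\bot$. Then*
$$\alpha_0={!\theta}\land\neg\gamma,\qquad \alpha_1={!\theta}\land\gamma$$
*define $\{w_0\}$ and $\{b\}$, respectively.*

*Proof.* The points $w_0$ and $b$ see only themselves, so the hypotheses give $w_0\in\|\alpha_0\|$ and $b\in\|\alpha_1\|$. By (4), it remains to show that membership of any other point $k$ implies $j_k\bot$.

If $k$ is neither $w_0$ nor $b$, then $k\in\|!\theta\|$ gives $\theta$, and so $j_k\bot$. If $w_0\in\|\alpha_1\|$, then $j_0\bot$ by hypothesis. If $b\in\|\alpha_0\|$, then $b$ lies in both $\|\gamma\|$ and $\|\neg\gamma\|$, so $j_1\bot$. ∎

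## 4. Proof of the theorem

Classically, a cardinality argument would now supply the trees $u$ and $v$ of Lemma 3.3. We use instead a diagonal argument in the style of the paradox of trees [4].

**Lemma 4.1.** *Assume (a) or (b) of Theorem 1.1. Then there is a small $W$-type $T$ such that, for every family $(B_x)_{x:T}$ in $\mathsf{SP}_d$, there are $v\prec u$ with $B_u\vdash B_v$.*

*Proof.* In case (a), let $c(A)$ be the index of the representative of $A$, and put $E(i)=\mathsf{Tp}(A_i)$. In case (b), put $E(i)=(c(\top)\preceq i)$. In both cases each $E(i)$ is a small type, and
$$c(A)=c(B)\ \text{ implies }\ A\vdash B,\qquad\qquad E(c(!P))\leftrightarrow P. \tag{6}$$

Let $T$ be the $W$-type whose labels are the maps $X:I\to I$, where a node labelled $X$ has branching type $(\Sigma i:I)E(X(i))$. This type is small.

Given the family, put
$$P_i=(\Sigma x:T)\big(c(B_x)=i\big),\qquad X(i)=c(!P_i).$$
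By (6), each branch $(i,s)$ of the label $X$ yields a tree $x_{i,s}$ with $c(B_{x_{i,s}})=i$. Let $u$ be the tree with label $X$ and these immediate subtrees.

For $i=c(B_u)$ the type $P_i$ is inhabited, so there is $s:E(X(i))$. Then $v=x_{i,s}$ satisfies $v\prec u$ and $c(B_v)=c(B_u)$. ∎

*Proof of Theorem 1.1.* Assume (a) or (b), and take $T$ and $E$ from Lemma 4.1 and its proof. Apply that lemma to the family $\sigma^0_x$, and then use soundness and Lemma 3.3. It follows that **$\theta$ holds whenever nuclei satisfying (5) can be chosen so that $\{w_0\}$ and $\{b\}$ are definable in $K(T)$.** We derive (c) from this.

Let $d=2$. Take $\theta=\bot$, let $j_0$ and $j_1$ be the identity, and give the variables the values $J\{w_0\}$ and $J\{b\}$. We obtain a contradiction.

Let $d=1$, and let $p$ be any proposition. Take $\theta=p\lor\neg p$ and $j_0P=j_1P=(\theta\to P)$. Since $\neg\theta$ is absurd, (5) holds. Lemma 3.4 applies with $\gamma$ the variable, given the value $J\{b\}$. Hence $p\lor\neg p$.

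Let $d=0$, and let $p$ be any proposition. We apply Lemma 3.4 twice. First take
$$\theta=\neg p\lor\neg\neg p,\qquad j_0P=(\neg p\to P),\qquad j_1P=(p\to P),\qquad \gamma={!p}.$$
Here $j_0\bot=\neg\neg p$ and $j_1\bot=\neg p$, so (5) holds. So do $j_0\theta$ and $j_1\theta$. The value of $\gamma$ at $b$ is $p\to p$. Its value at $w_0$ is $\neg p\to p$, which implies $j_0\bot$. Hence
$$\neg p\lor\neg\neg p. \tag{7}$$

Next let $e=(\forall i:I)(E(i)\lor\neg E(i))$. This is a small type, and by (6) it is equivalent to excluded middle. Take
$$\theta=p\lor(p\to e),\qquad j_0P=(p\to P\lor e),\qquad j_1P=\neg\neg P,$$
$$\gamma=(\forall i:I)\;!\big(E(i)\lor\neg E(i)\big).$$
Here $j_0\bot$ is equivalent to $p\to e$ and $j_1\bot$ is absurd, so (5) holds. Clearly $j_0\theta$ holds, and $j_1\theta$ holds because $p\lor\neg p$ implies $\theta$.

The value of $\gamma$ at $b$ is $\forall i\,\neg\neg(E(i)\lor\neg E(i))$, which is true. Its value at $w_0$ is
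$$\forall i\,\big(p\to E(i)\lor\neg E(i)\lor e\big).$$
Since $e$ implies each $E(i)\lor\neg E(i)$, this gives $p\to e$, that is, $j_0\bot$. Hence
$$p\lor(p\to e). \tag{8}$$

If $\neg\neg p$, then $e\to p$. So (7) and (8) give $\neg p\lor p\lor(p\leftrightarrow e)$, which proves (c).

Conversely, assume (c). For $d=2$ it is absurd, and there is nothing to prove.

For $d=1$, apply Proposition 2.1 to $\mathsf{SP}_1$ with $e=\bot$ and $g=\xi$. By induction on formulae, every formula is interderivable with some $r_l(\xi)$. This proves (a) with $I=L$. By Lemma 3.2, (b) holds with the relation $\sqsubseteq$.

For $d=0$, let the truth values be $\bot,e,\top$, and apply Proposition 2.1 with $g={!e}$. Every formula is interderivable with some $A_l=r_l(!e)$, which proves (a). For (b), define $l\preceq l'$ as the small type
$$l\sqsubseteq l'\ \ \lor\ \ \Big((e\lor\neg e)\land\big(\mathsf{Tp}(A_l)\to\mathsf{Tp}(A_{l'})\big)\Big).$$
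If $A_l\vdash A_{l'}$, then $l\preceq l'$ by Lemma 3.2 and soundness. In the other direction, the first disjunct gives $A_l\vdash A_{l'}$ directly. Under the second, $!e$ is interderivable with $\top$ or $\bot$, and hence so is each $A_l$. (For $l=\infty$, note that $\xi\lor\neg\xi$ is equivalent to some $r_n$.) Soundness then excludes the case $A_l\equiv\top$, $A_{l'}\equiv\bot$, so again $A_l\vdash A_{l'}$. ∎

**Corollary 4.2.** *$\mathsf{SP}_0$ has a finite list of representatives if and only if excluded middle holds. In that case $\bot$ and $\top$ suffice.*

*Proof.* Given a finite list and a proposition $p$, two of the formulae $r_n(!p)$ have the same representative. Lemma 3.2 gives $p\lor\neg p$. For the converse take $e=\bot$ in the last paragraph of the proof above. ∎

Palmgren's full type $\mathsf{SP}$ has a formula $\mathsf{atom}(P)$ for each small type $P$, with the axiom $A\vdash\mathsf{atom}(P)$ when $P$ is inhabited. Thus $!P\vdash\mathsf{atom}(P)$. If the converse sequent is added, the calculus reduces to that of $\mathsf{SP}_0$. Without it, $\mathsf{atom}(\emptyset)$ can play the part of a variable.

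**Corollary 4.3.** *If the full $\mathsf{SP}$, with the calculus $IPC_\infty$, has a small family of representatives or a complete small interpretation, then excluded middle holds.*

*Proof.* Lemma 4.1 is unchanged. Let $\mathsf{atom}(P)$ define the upset $k\mapsto P\lor(k=b)$. This validates the axioms for atoms. Now repeat the case $d=1$ with $\gamma=\mathsf{atom}(\emptyset)$. ∎

## 5. Two examples

**Example 5.1.** Realisability behaves differently from derivability. Let $\mathsf{Cr}'$ and $\mathsf{MR}'$ be the crude types and the realisability relation of [12]. A sequent $A\vdash B$ is realised when $\mathsf{Tp}(A)\to\mathsf{Tp}(B)$ and some map $\mathsf{Cr}'(A)\to\mathsf{Cr}'(B)$ carries realisers to realisers.

Suppose only that every proposition is equivalent to a member of a small family $(E(q))_{q:\Omega}$. Put
$$D_A(q)=(\Sigma r:\mathsf{Cr}'(A))\big(E(q)\to\mathsf{MR}'(A,r)\big).$$
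Then $A\vdash B$ is realised if and only if $\mathsf{Tp}(A)\to\mathsf{Tp}(B)$ and $D_A\subseteq D_B$. From left to right, apply the realising map. From right to left, given $s:\mathsf{Cr}'(A)$, choose $q$ with $E(q)\leftrightarrow\mathsf{MR}'(A,s)$. Then $D_A(q)$ holds, and $D_B(q)$ supplies the image of $s$.

So realisability is always an interpretation with values in the small type $\Omega\times(\Omega\to\Omega)$ under this assumption. By Theorem 1.1, no change to its clauses that retains a small type of values and a small entailment relation can make it complete for $\mathsf{SP}_0$, unless there are at most three truth values.

**Example 5.2.** The familiar set-theoretic model of type theory in graded sets separates the cases. Fix $m\ge1$, and let every element of a type carry a grade in $\{0,\dots,m\}$.

- Injections keep their grades, and a pair has the minimum of the grades of its components.
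- A function has grade at least $i$ if it preserves the property of having grade at least $i'$, for all $i'\le i$.
- Trees are graded recursively as pairs of a label and a function.
- Numerals, identity proofs and members of universes have grade $m$.

A closed type is valid when it has an element of grade $m$. Up to logical equivalence, a type is determined by whether it is empty and, if it is not, by its largest grade. Classical choice in the metatheory gives a classifying function of grade $m$ on the universe. The model therefore has $m+2$ truth values.

For $m=1$, excluded middle is not valid, but $\mathsf{SP}_0$ has countably many representatives. For $m=2$ there are four truth values and Example 5.1 applies, but neither (a) nor (b) is valid for $\mathsf{SP}_0$.

## 6. Sets and frames

The arguments of Sections 2 and 3 use only intuitionistic logic and induction, so they also apply to sets. In Proposition 2.1 one then lets $X(l)$ say that $r_l$ equals a member of the family. Below, a homomorphism of complete Heyting algebras preserves implication and all meets and joins. The theory IZF includes Collection, and its truth values are the subsets of a singleton.

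**Theorem 6.1** (IZF). *For $d=0,1,2$, the free complete Heyting algebra on $d$ generators exists if and only if there are at most $3-d$ truth values. In particular, there is an initial complete Heyting algebra if and only if there are at most three truth values.*

*Proof.* Suppose that the free algebra $H$ exists. For each choice of $\theta,j_0,j_1,\alpha_0,\alpha_1$ made in Section 4, evaluate $\alpha_0$ and $\alpha_1$ in $H$. Here $(E(i))_i$ is replaced by the family of all truth values. Define $\sigma^n_x\in H$ for all sets $x$ by $\in$-recursion, reading $\prec$ as $\in$.

By Separation, the values $\sigma^0_x$ form a subset of $H$. By Collection, there is a set $u$ such that each of them is attained at an element of $u$. Hence $\sigma^0_u=\sigma^0_v$ for some $v\in u$.

Let $T$ be the transitive closure of $\{u\}$. The $J$-closed upsets of $K(T)$ form a complete Heyting algebra. The homomorphism from $H$ that gives the generators their prescribed values carries our equation into this algebra. Lemma 3.3 yields $\theta$, and the bound on truth values follows as in Section 4.

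Conversely, assume the bound, so that $d\le1$. By Proposition 2.1, the complete Heyting subalgebra generated by $d$ elements of any complete Heyting algebra is an image of $L$. So these subalgebras, with their generators, are represented up to isomorphism by a set of structures on quotients of $L$. The subalgebra of their product generated by the $d$ tuples of generators is free. ∎

A *frame homomorphism* preserves finite meets and all joins. A frame $F$ *freely generates* a complete Heyting algebra $H$ if there is a frame homomorphism $\eta:F\to H$ such that every frame homomorphism out of $F$ factors through $\eta$ by a unique homomorphism of complete Heyting algebras. The analogous question for complete Boolean algebras is studied in [14].

**Theorem 6.2** (ZFC). *A frame $F$ freely generates a complete Heyting algebra if and only if there is $e\in F$ such that*
$$p\lor\neg p\lor(p\leftrightarrow e)=1\qquad\text{for all }p\in F. \tag{9}$$

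*Proof.* Suppose $\eta:F\to H$ is given. Read Section 3 with elements of $F$ in place of propositions. Nuclei are now nuclei on $F$, upsets are monotone maps $K\to F$, and implications between propositions are inequalities. In $H$, read $!p$ as $\eta(p)$.

For given $\alpha_0,\alpha_1\in H$, there are ordinals $v\in u$ with $\sigma^0_u=\sigma^0_v$, by cardinality. Take $T=u+1$. The map sending $p$ to $J$ of the constant map $p$ is a frame homomorphism from $F$ to the $J$-closed upsets of $K(T)$. It extends to $H$, so Lemma 3.3 gives $\theta=1$ whenever Lemma 3.4 applies.

Put $e=\bigwedge_{q\in F}(q\lor\neg q)$. The two choices made in Section 4 for $d=0$, the second with $\gamma=\bigwedge_{q\in F}\eta(q\lor\neg q)$, give
$$\neg p\lor\neg\neg p=1,\qquad p\lor(p\to e)=1 .$$
Since $\neg\neg p\le(e\to p)$, condition (9) follows.

Conversely, (9) says that the topos of sheaves on $F$ internally has at most the three truth values $\bot,e,\top$. By the theorem of Joyal and Tierney [10], every frame homomorphism $f:F\to H$ comes from an internal frame of this topos. Here $H$ is its frame of global sections, and $f$ is the map $p\mapsto{!p}$.

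Apply Proposition 2.1 internally, with $g=f(e)$. The global sections that are internally listed form a subset $G\subseteq H$. It contains the image of $f$ and is closed under implication and all meets and joins. For $h\in G$, let $p_l\in F$ be the truth value of $h=r_l(g)$. Then $\bigvee_lp_l=1$, and hence
$$h=\bigvee_{l\in L}f(p_l)\land r_l(g).$$
Thus $|G|\le|F|^{\aleph_0}$.

Take the product of a representative set of frame homomorphisms from $F$ into frames of at most this size. The complete Heyting subalgebra of the product generated by the image of $F$ has the required universal property. ∎

**Remark 6.3.** The upsets of a finite poset satisfy (9) exactly when every point has at most one point strictly above it. Indeed, (9) allows at most three upsets within each principal upset, and conversely one can take $e$ to be the set of maximal points. So the three-element chain freely generates a complete Heyting algebra, while the four-element chain does not.
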